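# Yard crane scheduling without convexity: container placement for a given request sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies where a yard crane should put stored and relocated containers once the order of its requests and their pick-up points are given. Galle, Barnhart and Jaillet solved this problem by linear programming when the weight $\gamma$ on future relocations exceeds a threshold, but the weights that perform best in their experiments lie below it. We treat every $\gamma\geqslant0$, for a fixed number of tiers and fixed crane parameters. First, for arbitrary sets of permitted destinations, one linear program followed by local re-optimization comes within a factor $1+\varepsilon$ of the optimum, and is exact above the threshold. The re-optimization takes $2^{O(1/\varepsilon^2)}$ operations per request, or $2^{O(1/\varepsilon)}$ in a block of fixed width. Second, for fixed width and a gantry that is slower loaded than empty, we give an exact algorithm that is exponential only in a measure of local congestion. Finally, for such a gantry, at least three tiers and an explicit range of weights containing the best-performing ones, we prove two lower bounds: the problem is strongly NP-hard even in a single row, and both exponents above are optimal under the Gap Exponential Time Hypothesis.

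**Keywords.** Combinatorial optimization; OR in maritime industry; Yard crane scheduling; Approximation scheme; Computational complexity

## 1 Introduction

Most containers that pass through a port spend some time stacked in its yard. Each time a yard crane stores a container, or moves one aside to reach another, a stack must be chosen for it. A tall stack shortens the hoisting movement, whereas a low stack makes later relocations less likely. These choices interact, because containers compete for the same slots and some slots only become free during the shift.

Galle et al. (2018) capture this trade-off by adding to the crane time the expected number of blocking containers, multiplied by a weight $\gamma$. Their main theorem concerns the subproblem that remains when the order of the requests and the pick-up points are fixed. It states that a linear program solves this subproblem if $\gamma$ satisfies a lower bound, called Condition (A), which makes the cost of each stack convex. However, the weights that do best on their simulated and real data violate this condition. For such weights the linear program still returns a feasible plan, but their theorem says nothing about its cost.

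This paper removes Condition (A). For a fixed crane and number of tiers, we show that the plan returned by the linear program can always be made near-optimal by rearranging containers inside small windows of the block. We also give an exact algorithm for blocks of fixed width served by a gantry that is slower loaded than empty. Lower bounds show that, under standard complexity assumptions, neither the approximation error nor the running time needed to control it can be avoided in general.

Section 2 describes the problem, and Section 3 relates our results to earlier work. Sections 4 and 5 present the approximation scheme and the exact algorithm. Section 6 states the lower bounds and Section 7 concludes. Complete proofs are in Appendix B.

## 2 Problem description

We use the model of Galle et al. (2018). Appendix A collects the assumptions and main notations.

### 2.1 Problem geometry

A block has $X$ rows, $Y$ bays and $Z$ tiers. Its stacks $r=(r_x,r_y)$ form the set $\mathcal S_B$. The input/output (I/O) points form a set $\mathcal S_I$ of integer points bordering the block. In the *Asian configuration* they are the points $(X+1,y)$ with $1\leqslant y\leqslant Y$. Loaded and empty drives from $s$ to $r$ take

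$$t^{(L)}_{sr}=\max\left\{\frac{|s_x-r_x|}{v^{x,L}},\frac{|s_y-r_y|}{v^{y,L}}\right\},\qquad t^{(E)}_{sr}=\max\left\{\frac{|s_x-r_x|}{v^{x,E}},\frac{|s_y-r_y|}{v^{y,E}}\right\}.$$

In each maximum, the first term is the trolley time and the second is the gantry time. Handling a container at tier $z$ takes $t^{(H)}(z)=2(Z+1-z)/v^z+t^h$.

Throughout, $Z$ is fixed, and the speeds and $t^h$ are fixed positive rationals. The input lists the height of every stack.

### 2.2 Requests

The crane serves $\overline N$ requests, one per cycle. They consist of storages, retrievals, and the relocations needed to uncover the retrieved containers. Request $n$ is picked up in a set $L_n$ and put down in a *destination set* $E_n$, with $E_n\subseteq\mathcal S_I$ for retrievals and $E_n\subseteq\mathcal S_B$ otherwise. The destination sets are *standard* if they equal $\mathcal S_I$ for retrievals, $\mathcal S_B$ for storages and $\mathcal S_B\setminus L_n$ for relocations.

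Containers leave a stack from the top. Among storages and retrievals, the $n$-th to arrive must be served at a rank in a given interval $[n-\delta_n^-,n+\delta_n^+]$. Let $\mathcal S_R$ be the set of stacks with a retrieval. Such a stack accepts no container until its last retrieval is done. We write $\widetilde z_r$ for the height of stack $r$ once all its departing containers have left, and call $c_r=Z-\widetilde z_r$ its number of *free slots*.

A *sequence* $w$ specifies, subject to these rules, the request $\nu_k$ and the pick-up point $\sigma_k\in L_{\nu_k}$ of each cycle $k$. Let $\overline E_k$ be $E_{\nu_k}$ without the stacks whose last retrieval is still pending at cycle $k$. Ending cycle $k$ at $r\in\overline E_k$ costs

$$\bar t_{rk}=t^{(L)}_{\sigma_kr}+t^{(E)}_{r\sigma_{k+1}}$$

in horizontal travel, where the second term is omitted for $k=\overline N$.

### 2.3 Objective function

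The objective is the total crane time plus $\gamma\sum_r\alpha_{z_r}$. Here $\gamma\geqslant0$ is rational, $z_r$ is the final height of stack $r$, and $\alpha_z=z-\sum_{i=1}^z1/i$. We denote by $\Pi(w)$ the problem of minimizing this objective for a given sequence $w$.

Given $w$, each retrieval simply uses its cheapest I/O point. Let $\mathcal K$ be the set of the other cycles, which we call *moves*. A *placement* $\phi$ assigns to each move $k$ a stack $\phi(k)\in\overline E_k$, so that the *load* $\ell_r(\phi)=|\phi^{-1}(r)|$ is at most $c_r$. Filling a slot at tier $z$ costs

$$\mu_z=t^{(H)}(z)+\gamma(1-1/z)>0.$$

Up to a nonnegative constant, the objective is therefore

$$F(\phi)=\sum_{k\in\mathcal K}\bar t_{\phi(k)k}+\sum_{r\in\mathcal S_B}g_r(\ell_r(\phi)),\qquad g_r(\ell)=\sum_{i=1}^{\ell}\mu_{\widetilde z_r+i}.\tag{1}$$

Let $\mathrm{OPT}$ be the minimum of $F$. Since the omitted constant is nonnegative, an approximation ratio for $F$ also holds for the complete objective.

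## 3 Literature review and contributions

### 3.1 Yard crane scheduling

Most complexity results for a single crane concern the order of the requests. Gharehgozli et al. (2014) prove that sequencing storages and retrievals is NP-hard, and Gharehgozli et al. (2017) solve the case of two I/O points in polynomial time. Yuan and Tang (2017) and Heshmati et al. (2019) combine sequencing with the choice of locations in crane-operated warehouses. Caserta et al. (2012) prove that minimizing relocations is NP-hard in a model where a container may move repeatedly, which cannot happen here.

The closest work is Galle et al. (2018), whose Theorem 2 solves $\Pi(w)$ in polynomial time under the following condition.

**Condition (A).** $\gamma>2Z(Z-1)/v^z$.

We know of no published approximation scheme or hardness result for $\Pi(w)$ when this condition fails.

### 3.2 Assignment with load-dependent costs

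Problem (1) is an assignment problem with costs on the loads. Convex costs reduce to network flows (Ahuja et al., 1993), while restricting loads to $\{0,3\}$ encodes exact cover (see Cornuéjols, 1988, and Deza and Onn, 2021). Our lower bounds start from this encoding. The difficulty is to realize it with crane travel times.

Problem (1) also resembles universal facility location (Mahdian and Pál, 2003), for which Bansal et al. (2018) give a 5-approximation. Cohen-Addad (2020) gives approximation schemes for capacitated clustering in low dimension. These results let any client use any facility at a metric cost, so they do not handle the sets $\overline E_k$. Exact algorithms on a line (Mirchandani et al., 1996) or for Monge costs (Paul and Williamson, 2020) need an ordering property that these sets can also destroy.

We borrow several ideas. Shifted grids are due to Hochbaum and Maass (1985) and Baker (1994). Handling badly cut clients through a reference solution appears in Cohen-Addad (2020). The convex exchange inequality behind Lemma 2 is standard (Murota, 2003), and Section 5 adapts the regeneration points of lot sizing (Florian and Klein, 1971).

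### 3.3 Contributions to the literature

1. We give an efficient approximation scheme for $\Pi(w)$, for every $\gamma\geqslant0$, every I/O configuration and all destination sets (Theorem 1). Its error vanishes under Condition (A).
2. For fixed $X$ and $v^{y,L}<v^{y,E}$, we solve $\Pi(w)$ exactly for every $\gamma\geqslant0$. The running time is polynomial unless many stacks of restricted availability lie in one crowded part of the block (Theorem 2).
3. For $Z\geqslant3$, $v^{y,L}<v^{y,E}$ and $\gamma$ below an explicit bound, we prove strong NP-hardness for a single row with standard destination sets (Theorem 3). For the same parameters and arbitrary destination sets, the exponents in Theorem 1 are optimal under the Gap Exponential Time Hypothesis (Theorem 4).

## 4 Approximation scheme

### 4.1 The linear relaxation

After removing the retrievals and adding a constant to the objective, the linear program of Galle et al. (2018) reads

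$$\min_{d,f\geqslant0}\ \sum_{k,r}\bar t_{rk}d_{rk}+\sum_{r,\ell}g_r(\ell)f_{r\ell}\quad\text{s.t.}\quad\sum_rd_{rk}=1,\quad\sum_\ell f_{r\ell}=1,\quad\sum_\ell\ell f_{r\ell}=\sum_kd_{rk},$$

where $d_{rk}$ exists for $r\in\overline E_k$ and $f_{r\ell}$ for $0\leqslant\ell\leqslant c_r$.

Minimizing over $f$ replaces $g_r$ by its lower convex envelope $\check g_r$, which satisfies $0\leqslant\check g_r\leqslant g_r$. Let $\check F$ be (1) with $\check g_r$ in place of $g_r$. The program is thus a convex-cost flow problem with integer breakpoints. In polynomial time it either shows that no placement exists or returns a placement $\phi^0$ minimizing $\check F$. From now on we assume that a placement exists.

We measure the lack of convexity by

$$\omega=\max_{1\leqslant z\leqslant z'\leqslant Z}(\mu_z-\mu_{z'}).$$

**Lemma 1.** *We have $0\leqslant\omega\leqslant2(Z-1)/v^z$ for every $\gamma\geqslant0$, and $\omega=0$ if $\gamma\geqslant2Z(Z-1)/v^z$. Moreover, $g_r-\check g_r$ changes by at most $\omega$ between consecutive loads.*

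### 4.2 An exchange property

Forcing one container onto a given stack may displace a long chain of other containers. The next lemma shows that, when this stack is the one chosen by $\phi^0$, the whole chain costs at most $2\omega$.

**Lemma 2.** *Let $\phi$ be a placement and $\mathcal B\subseteq\mathcal K$. There is a placement $\phi'$ such that $\phi'(k)\in\{\phi^0(k),\phi(k)\}$ for all $k$, $\phi'(k)=\phi^0(k)$ for all $k\in\mathcal B$, and*

$$F(\phi')\leqslant F(\phi)+2\omega|\mathcal B|.$$

### 4.3 Re-optimization in windows

**Algorithm 1** (with an integer parameter $W\geqslant1$)

1. Compute $\phi^0$.
2. For each $i\in\{0,\dots,W-1\}$, build a placement as follows.
   - Cut the block after every row and every bay whose index is congruent to $i$ modulo $W$. Call the pieces *windows*.
   - In each window, take the moves that $\phi^0$ sends there and place them within that window at minimum true cost (1).
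3. Return the best of these $W$ placements.

**Theorem 1.** *Let $\bar v=v^{x,L}+v^{y,L}$. For every $\gamma\geqslant0$, all destination sets and every sequence $w$ that admits a placement, Algorithm 1 returns a placement $\phi$ with*

$$F(\phi)\leqslant\left(1+\frac{4\omega\bar v}{W}\right)\mathrm{OPT}.$$

*In particular, for $0<\varepsilon\leqslant1$, a ratio $1+\varepsilon$ is obtained with one linear program and*

$$\overline N\cdot2^{O(\min\{X,\,1/\varepsilon\}/\varepsilon)}$$

*further arithmetic operations, where the implied constant does not depend on $\gamma$. Under Condition (A) the placement is optimal.*

*Sketch of the proof.* For some $i$, few moves are sent to different windows by $\phi^0$ and by an optimal placement. Lemma 2 returns these moves to their stacks in $\phi^0$ at small cost. The resulting placement is among those searched in step 2. □

## 5 Exact algorithm for blocks of fixed width

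The span of the crane limits the width of a block. In this section $X$ is fixed and $v^{y,L}<v^{y,E}$. In the data of Galle et al. (2018), these two speeds are $0.20$ and $0.37$ containers per second.

The *home* of a move $k$ is the bay nearest to $\sigma_k$. A stack is *common* if it belongs to $\overline E_k$ for every move $k$, and *restricted* if it does so for some moves but not all. A bay is *open* in a placement if it contains a common stack that is not full at the end.

**Lemma 3.** *Let $X$ be fixed and $v^{y,L}<v^{y,E}$. There is an integer constant $\Delta$ with the following property for all $\gamma\leqslant2Z(Z-1)/v^z$. If, in an optimal placement $\phi^*$, an open bay $y$ lies weakly between the home of move $k$ and the bay of $\phi^*(k)$, then $\phi^*(k)$ is within $\Delta$ bays of $y$.*

A *stretch* is a set of consecutive bays. Its *surplus* is the number of free slots of its common stacks minus the number of moves whose home it contains. A stretch is *crowded* if its surplus is at most zero. Let $\rho$ be the largest number of restricted stacks in a crowded stretch, or $0$ if no stretch is crowded.

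**Theorem 2.** *Let $X$ be fixed and $v^{y,L}<v^{y,E}$. For every $\gamma\geqslant0$, problem $\Pi(w)$ can be solved exactly in time $2^{O(\rho)}$ times a polynomial in the input size. The degree and the implied constant depend only on $X$, $Z$ and the crane parameters.*

*Sketch of the proof.* By Lemma 3, only boundedly many containers pass an open bay, so they can be enumerated. Between consecutive open bays all common stacks are full, so only the loads of restricted stacks are unknown. A shortest path computation chooses the open bays. □

If all storages and relocations have $E_n=\mathcal S_B\setminus\mathcal S_R$, then $\rho=0$, and the algorithm is polynomial however full the block is. With standard destination sets, only stacks of $\mathcal S_R$ can be restricted. The algorithm is then polynomial whenever each crowded stretch contains at most logarithmically many of them.

## 6 Lower bounds

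In the next two theorems $\gamma$ is also fixed.

**Condition (B).** $Z\geqslant3$, $\ v^{y,L}<v^{y,E}$, and $\ 0\leqslant\gamma<\dfrac{6Z(Z-1)(Z-2)}{(3Z-2)\,v^z}$.

Table 1 shows that both weights selected by the experiments of Galle et al. (2018) satisfy this condition.

| Data | $Z$ | Selected $\gamma$ | Bound in (B) | Bound in (A) |
|---|---|---|---|---|
| Simulated | 4 | 50 | 55.4 | 92.3 |
| Real terminal | 5 | 100 | 106.5 | 153.8 |

Table 1: The two thresholds for $v^z=0.26$.

### 6.1 Exact solution

**Theorem 3.** *Under Condition (B), $\Pi(w)$ is strongly NP-hard and has no fully polynomial-time approximation scheme unless P = NP. This holds for $X=1$, the Asian configuration, standard destination sets and no relocations.*

*Sketch of the proof.* Retrievals free slots gradually, so time acts as a second dimension. We draw an exact cover instance in the plane of bays and time, with chains of displaced containers as wires. The empty drive makes the cost of a move asymmetric, which lets wires cross without interacting. □

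Thus, unless P = NP, one cannot take $\varepsilon=0$ in Theorem 1 or drop the dependence on $\rho$ in Theorem 2.

### 6.2 Running time of approximation schemes

The Gap Exponential Time Hypothesis (Gap-ETH) is due to Dinur (2016) and Manurangsi and Raghavendra (2017). It asserts that, for some constant $\xi>0$, no algorithm running in time $2^{o(m)}$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment falsifies at least $\xi m$ clauses.

**Theorem 4.** *Assume Condition (B) and Gap-ETH. For $\Pi(w)$ with arbitrary destination sets, no approximation scheme runs in time $2^{o(1/\varepsilon^2)}$ times a polynomial in the input size. For $X=1$, none runs in time $2^{o(1/\varepsilon)}$ times a polynomial.*

### 6.3 Choice of the sequence

With arbitrary destination sets, the sequence must be part of the input of Theorem 1.

**Proposition 1.** *Let $Z\geqslant3$. With arbitrary destination sets and rank intervals, it is NP-hard to decide whether some sequence admits a placement.*

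## 7 Conclusion

For a fixed crane and number of tiers, the linear program of Galle et al. (2018) leads to near-optimal placements for every weight $\gamma$, because its error can be reduced locally. Under Condition (B), which covers the weights preferred in their experiments, some error is unavoidable in polynomial time unless P = NP.

Our results are worst-case guarantees. The constants are large, particularly in Theorem 2, and we report no computational experiments. The lower bounds do not address weights between the two thresholds. Future work could test Algorithm 1 with small windows inside a search over sequences, and look for guarantees on the choice of the sequence under standard destination sets.

## A Assumptions and notations summary

All results keep $Z$, the speeds and $t^h$ fixed. Theorem 2 also fixes $X$ and assumes $v^{y,L}<v^{y,E}$. Theorems 3 and 4 fix $\gamma$ and assume Condition (B).

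- $\mathcal K$: the moves, that is, the storage and relocation cycles.
- $\overline E_k$, $\bar t_{rk}$: the stacks available to move $k$, and its travel costs.
- $c_r$, $\ell_r(\phi)$: the number of free slots and the load of stack $r$.
- $\mu_z$, $\omega$: the cost of a slot at tier $z$, and its largest decrease with height.
- $g_r$, $\check g_r$: the cost of stack $r$ and its convex envelope.
- $\phi^*$, $\phi^0$: minimizers of $F$ and $\check F$.

## B Technical proofs

### Proof of Lemma 1

By definition,

$$q_z:=\mu_{z+1}-\mu_z=\frac{\gamma}{z(z+1)}-\frac2{v^z}.\tag{2}$$

For $1\leqslant z\leqslant Z-1$, this is always at least $-2/v^z$, and it is nonnegative if $\gamma\geqslant2Z(Z-1)/v^z$. Both claims about $\omega$ follow.

The function $h=g_r-\check g_r$ is nonnegative and vanishes at $0$ and $c_r$. Given $1\leqslant\ell\leqslant c_r$, take consecutive zeros $i,j$ of $h$ with $i<\ell\leqslant j$. The envelope has a constant slope $m$ on $[i,j]$. Call $g_r(p)-g_r(p-1)$ the $p$-th increment.

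Since $h(\ell)\geqslant h(i)$, some increment with index in $(i,\ell]$ is at least $m$. Since $h(\ell-1)\geqslant h(j)$, some increment with index in $[\ell,j]$ is at most $m$. By the definition of $\omega$, the $\ell$-th increment lies in $[m-\omega,m+\omega]$. Hence $|h(\ell)-h(\ell-1)|\leqslant\omega$. □

### Proof of Lemma 2

Form a directed multigraph on the stacks, with an arc from $\phi^0(k)$ to $\phi(k)$ for each move $k$ on which the two placements differ. Decompose its arcs into directed cycles and paths, each path going from a stack with $\ell_r(\phi)<\ell_r(\phi^0)$ to a stack with $\ell_r(\phi)>\ell_r(\phi^0)$.

Mark the paths and cycles that contain a move of $\mathcal B$. At most $|\mathcal B|$ are marked. Let $U$ be the set of all moves on them, and put

$$(\phi'(k),\phi''(k))=\begin{cases}(\phi^0(k),\phi(k))&\text{if }k\in U,\\(\phi(k),\phi^0(k))&\text{otherwise.}\end{cases}$$

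Then $\phi'$ agrees with $\phi^0$ on $\mathcal B$.

No stack is both the start of a path and the end of a path. Hence $\ell_r(\phi')$ and $\ell_r(\phi'')$ both lie between $\ell_r(\phi^0)$ and $\ell_r(\phi)$, and they sum to $\ell_r(\phi^0)+\ell_r(\phi)$. In particular, $\phi'$ and $\phi''$ are placements. The two pairs of placements have the same total travel cost, so the convexity of each $\check g_r$ gives

$$\check F(\phi')+\check F(\phi'')\leqslant\check F(\phi)+\check F(\phi^0).$$

As $\phi^0$ minimizes $\check F$, we obtain $\check F(\phi')\leqslant\check F(\phi)$.

The loads of $\phi'$ and $\phi$ differ only through the ends of marked paths, so $\sum_r|\ell_r(\phi')-\ell_r(\phi)|\leqslant2|\mathcal B|$. Lemma 1 then gives

$$F(\phi')-\check F(\phi')\leqslant F(\phi)-\check F(\phi)+2\omega|\mathcal B|.$$

Adding $\check F(\phi')\leqslant\check F(\phi)$ completes the proof. □

### Proof of Theorem 1

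Let $\phi^*$ be optimal, and let $\mathcal B_i$ be the set of moves for which $\phi^0(k)$ and $\phi^*(k)$ lie in different windows under shift $i$. Each boundary between rows or between bays is cut by exactly one shift. With $r=\phi^0(k)$ and $s=\phi^*(k)$, the number of sets $\mathcal B_i$ containing $k$ is therefore at most

$$|r_x-s_x|+|r_y-s_y|\leqslant\bar v\,t^{(L)}_{rs}\leqslant\bar v\left(t^{(L)}_{\sigma_kr}+t^{(L)}_{\sigma_ks}\right)\leqslant\bar v\left(\bar t_{rk}+\bar t_{sk}\right).$$

The travel cost of $\phi^*$ is at most $\mathrm{OPT}$. That of $\phi^0$ is at most $\check F(\phi^0)\leqslant\check F(\phi^*)\leqslant\mathrm{OPT}$. Summing over $k$ shows that some shift satisfies $|\mathcal B_i|\leqslant2\bar v\,\mathrm{OPT}/W$.

Apply Lemma 2 to $\phi^*$ and $\mathcal B_i$. The resulting placement $\phi'$ sends every move to the same window as $\phi^0$, and

$$F(\phi')\leqslant\mathrm{OPT}+4\omega\bar v\,\mathrm{OPT}/W.$$

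Among placements that use the same windows as $\phi^0$, both the cost and the constraints separate by window. Step 2 thus finds a best such placement, which proves the ratio. Under Condition (A) we have $\omega=0$, so the ratio is $1$.

A window has at most $m=\min\{X,W\}\,W$ stacks and receives at most $Zm$ moves. We solve it by trying its at most $(Z+1)^m$ load vectors, with one transportation problem for each. Over all shifts, at most $W\overline N$ windows receive a move, so the total is $\overline N2^{O(m)}$ operations. Finally, take $W=\max\{1,\lceil4\omega\bar v/\varepsilon\rceil\}$. By Lemma 1 this is $O(1/\varepsilon)$, uniformly in $\gamma$. □

### Proof of Lemma 3

Every $\mu_z$ is at most $\bar\mu=t^{(H)}(1)+2Z(Z-1)/v^z$. Suppose that $\phi^*(k)$ is $d>0$ bays from $y$, and send $k$ instead to a common stack of bay $y$ that is not full.

The loaded drive shortens by at least $d/v^{y,L}-X/v^{x,L}$. By the triangle inequality, the following empty drive lengthens by at most $d/v^{y,E}+X/v^{x,E}$. The stack costs grow by at most $\bar\mu$. Optimality therefore gives

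$$d\leqslant\Delta:=\left\lceil\frac{\bar\mu+X/v^{x,L}+X/v^{x,E}}{1/v^{y,L}-1/v^{y,E}}\right\rceil.\qquad\square$$

### Proof of Theorem 2

By Theorem 1 we may assume $\gamma\leqslant2Z(Z-1)/v^z$. Put $\kappa=(2\Delta+1)XZ$.

*Stretches of small surplus.* We claim that, for each integer $j\geqslant0$, a stretch of surplus at most $j$ has at most $(j+1)\rho+jX$ restricted stacks. This is clear for crowded stretches, and hence for $j=0$. In any other stretch, the shortest prefix of positive surplus consists of a crowded or empty stretch and one more bay. It has at most $\rho+X$ restricted stacks, and the remainder has surplus at most $j-1$. The claim follows by induction.

*The graph.* Add artificial bays $0$ and $Y+1$, which have no stacks. Let $\mathcal K_y$ be the set of moves with home at most $y$. The vertices are the pairs $(y,A)$ with $0\leqslant y\leqslant Y+1$, $A\subseteq\mathcal K$ and $|A\,\triangle\,\mathcal K_y|\leqslant\kappa$. There are at most $(Y+2)(\overline N+1)^\kappa$ of them.

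There is an arc from $(y,A)$ to $(y',A')$ if $y<y'$, $A\subseteq A'$, and the possibly empty stretch $I$ strictly between $y$ and $y'$ has surplus at most $\kappa$. Its length is the least cost (1) of placing $A'\setminus A$ in the bays $I\cup\{y'\}$ so that every common stack of $I$ is full. The length is infinite if this is impossible.

To compute a length, enumerate the loads of the stacks of bay $y'$ and of the restricted stacks of $I$. All other loads are determined, so each choice leaves a transportation problem. By the claim, there are $2^{O(\rho+1)}$ choices.

*Correctness.* A path of finite length from $(0,\emptyset)$ to $(Y+1,\mathcal K)$ defines a placement whose cost is that length.

Conversely, let $\phi^*$ be optimal, and let $A_y$ be the set of moves that it sends to bays at most $y$. If $y$ is open, Lemma 3 shows that all moves of $A_y\triangle\mathcal K_y$ end within $\Delta$ bays of $y$. These bays have at most $\kappa$ slots, so $(y,A_y)$ is a vertex.

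List the open bays together with $0$ and $Y+1$. Let $y<y'$ be consecutive in this list, and let $I$ be the stretch between them. All common stacks of $I$ are full. A move that ends in $I$ but has its home outside $I$ ends within $\Delta$ bays of $y$ or of $y'$, again by Lemma 3. Hence $I$ has surplus at most $2\Delta XZ\leqslant\kappa$.

The listed pairs $(y,A_y)$ thus form a path of length at most $F(\phi^*)$. A shortest path therefore gives an optimal placement. □

### Prices used in Theorems 3 and 4

We disregard stacks without free slots. For any prices $\pi_r$,

$$F(\phi)=\sum_k\left(\bar t_{\phi(k)k}+\pi_{\phi(k)}\right)+\sum_r\left(g_r(\ell_r(\phi))-\pi_r\ell_r(\phi)\right).\tag{3}$$

Let $F_0$ be the sum of the separate minima of these terms, over $r\in\overline E_k$ for a move and over $0\leqslant\ell\leqslant c_r$ for a stack. The amount by which a term exceeds its minimum is its *excess*. Thus $F(\phi)-F_0$ is the sum of all excesses. We use two kinds of stacks.

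A *triple stack* has three free slots and price $\hat\mu=(\mu_{Z-2}+\mu_{Z-1}+\mu_Z)/3$. Its term is zero at loads $0$ and $3$. At loads $1$ and $2$ it equals, respectively,

$$\eta:=-\frac{2q_{Z-2}+q_{Z-1}}3\qquad\text{and}\qquad-\frac{q_{Z-2}+2q_{Z-1}}3\geqslant\eta.$$

By (2) and Condition (B),

$$3\eta=\frac6{v^z}-\frac{\gamma(3Z-2)}{Z(Z-1)(Z-2)}>0.$$

A *forced stack* has price at least $\max_z\mu_z+\eta$. Its excess is zero when it is full, and is otherwise at least $\eta$ per unfilled slot.

### Proof of Theorem 3

We reduce from exact cover by triples, with $n$ elements, $n$ triples and every element in exactly three triples. This problem is NP-complete (Gonzalez, 1985). Number both the elements and the triples from $1$ to $n$.

**Step 1: wires.** Each of the $3n$ incidences between an element and a triple gets a *wire*. A wire is a walk on integer *columns* that takes one step, left or right, from each *level* to the next. *Track* $t$ is column $4t$. In a round of four steps, a wire either *shifts* straight to an adjacent track, or *waits* by visiting $4t,4t+1,4t,4t+1,4t$.

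The three wires of element $e$ start at level $0$ on track $3e-1$. The rounds are as follows.

- In round 1, one wire of each element shifts left, one waits and one shifts right.
- In round 2, all wires wait.
- In each of $O(n^2)$ further rounds, two wires on adjacent tracks swap and the others wait. The swaps bring the wires of each triple $S$ to tracks $3S-2$, $3S-1$ and $3S$.
- In the last round, the outer two wires of each triple shift to its middle track, while the middle wire waits.

Let $H$ be the last level. Wires meet in only three ways. Those of one element share an initial segment, those of one triple share a final segment, and two swapping wires pass straight through a common *crossing*.

Each visited point is a *node*, except that a crossing gives two nodes, one for each wire. A node $r$ has a column $\operatorname{col}(r)$ and a level $\operatorname{lev}(r)$, whose sum is even. At a crossing, put $o_r=-1$ for the wire going right and $o_r=1$ for the wire going left. Put $o_r=0$ at all other nodes.

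**Step 2: positions.** We measure positions along the row in units of $u$ bays, where $u$ is an even constant. Put

$$a=u/v^{y,L},\qquad b=u/v^{y,E},\qquad\lambda=a-b,\qquad\theta=\frac{a+b}{a-b}>1.$$

Choose $u$ so large that $\lambda\geqslant\max_z\mu_z+\eta$ and that the gantry time dominates the trolley time on every drive of at least $u/2$ bays.

Let $V$ be the number of nodes and $M=14VH$. Choose multiples $D$ and $\Lambda$ of $4$, of polynomial size, with

$$D>5\theta M,\qquad\Lambda\min\{1,\theta-1\}\geqslant4\theta D.\tag{4}$$

The *ideal position* of node $r$ is $\bar y_r=\Lambda\operatorname{col}(r)+Do_r$. The *length* of a wire is the total distance it covers along the row. Since wires go straight through crossings, each has ideal length $\Lambda H$, and the ideal length remaining after node $r$ is

$$\bar R_r=\Lambda(H-\operatorname{lev}(r))+D|o_r|.$$

We now perturb the positions to make them distinct. Number the nodes from $1$ to $V$ and move the $i$-th one to the right by $4i$. All wire lengths are now multiples of $4$ within $4VH$ of $\Lambda H$. Let $L$ be the largest length plus $2$. At level $5$, each wire has a node of its own at which it turns from right to left. If the wire has length $L'$, move this node further right by $(L-L')/2$, an odd integer at most $5VH$. Every wire now has length $L$.

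Call the final positions $y_r$, and let $R_r$ be the length remaining after node $r$. This is well defined on shared initial segments because all wires have the same length. We have

$$|y_r-\bar y_r|\leqslant M,\qquad|R_r-\bar R_r|\leqslant M,\qquad R_r\leqslant2\Lambda H.\tag{5}$$

The final positions are distinct. Indeed, different ideal positions are at least $D>2M$ apart. Among nodes with the same ideal position, at most one has level $5$ and an odd position, and the others have distinct even positions.

**Step 3: requests.** Each node $r$ becomes an initially full stack at position $y_r$. We retrieve its top two containers if $\operatorname{lev}(r)=0$. Otherwise we retrieve as many top containers as there are wires through $r$.

Each step of each wire, from a tail $r^-$ to a head $r^+$, becomes a storage. If the step goes right, its pick-up position is $y_{r^-}-1/2$. If it goes left, its pick-up position is $y_{r^-}+1/2$.

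This storage is immediately followed by a *filler* storage, picked up at distance $1/2$ from a new *filler stack* of height $Z-1$. The filler stack lies to the right of all nodes if the step goes right, and to their left otherwise. Filler stacks have integer positions, at least $3\Lambda H$ from each other and from all nodes, and we set $R_r=1$ for them. Every other stack is full and has no retrieval.

The sequence treats the levels $j=0,\dots,H$ in turn. It first performs the retrievals at level $j$, from top to bottom. If $j\geqslant1$, it then serves the steps from level $j-1$ to level $j$, each followed by its filler. The destination sets are standard. Such a step can therefore use exactly the nodes of level at most $j$ and the filler stacks. The whole block has polynomial size.

Set $\pi_r=\hat\mu+\lambda R_r$. Nodes of level $H$ are triple stacks. All other nodes and all filler stacks are forced.

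**Step 4: choices of zero excess.** We claim that a filler has zero excess only at its own stack, and that a step has zero excess exactly at its tail and its head.

Let $s$ be the own stack of a filler $k$, or the tail of a step $k$. Its pick-up is at distance $1/2$ from $s$, so the triangle inequality gives

$$\bar t_{rk}-\bar t_{sk}\geqslant\lambda|y_r-y_s|-a.$$

If $r\neq s$ and one of the two is a filler stack, then $r$ is worse than $s$ in (3) by at least $\lambda(3\Lambda H-\theta-2\Lambda H)>0$.

It remains to compare the nodes available to a step $k$. Suppose that the step goes right, the other case being symmetric. The next pick-up is then to the right of all nodes. With $d=y_r-y_{r^-}$, we get

$$\bar t_{rk}-\bar t_{r^-k}=\begin{cases}\lambda d&\text{if }d\geqslant0,\\-\lambda\theta d-a&\text{if }d<0.\end{cases}$$

Since $R_{r^-}-R_{r^+}=y_{r^+}-y_{r^-}$, the tail and the head tie in (3).

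Define the $\theta$-Lipschitz function $\psi(d)=\max\{d,-\theta d\}$, and put

$$\Psi(r)=\psi(\bar y_r-\bar y_{r^-})+\bar R_r-\bar R_{r^-}.$$

By (5) and $a\leqslant\lambda\theta$, node $r$ is worse than the tail by at least $\lambda(\Psi(r)-5\theta M)$. By (4), it suffices to show that $\Psi(r)\geqslant D$ for every available node $r\notin\{r^-,r^+\}$.

Suppose first that $r$ is the other node of a crossing at $r^-$ or $r^+$. Its ideal position is $2D$ further right, with the same $\bar R$. Since $\Psi(r^-)=\Psi(r^+)=0$, we get $\Psi(r)=2D$.

Otherwise, put $c=\operatorname{col}(r)-\operatorname{col}(r^-)$ and $j=\operatorname{lev}(r)-\operatorname{lev}(r^-)$. Then $j\leqslant1$, the sum $c+j$ is even, and $(c,j)$ is neither $(0,0)$ nor $(1,1)$. There are three cases.

- If $j=1$, then $c\geqslant3$ or $c\leqslant-1$, so $\psi(c)-j\geqslant\min\{2,\theta-1\}$.
- If $j=0$, then $|c|\geqslant2$, so $\psi(c)-j\geqslant2$.
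- If $j<0$, then $\psi(c)-j\geqslant1$.

In all cases, (4) gives

$$\Psi(r)\geqslant\Lambda(\psi(c)-j)-(2\theta+1)D\geqslant(2\theta-1)D\geqslant D.$$

This proves the claim.

**Step 5: equivalence.** Suppose that $F(\phi)=F_0$, so that every excess is zero. Say that a step *advances* if it is placed at its head.

A node of level $0$ is full and has two slots, so exactly one of its three steps advances. An intermediate node on $m$ wires is full and has $m$ slots, $m$ entering steps and $m$ leaving steps. Hence equally many entering and leaving steps advance.

The advancing steps therefore split into $n$ paths, one from each element to level $H$. Wires branch only in the first round and merge only in the last, so the path from an element ends at a triple containing it. Each triple stack has load $0$ or $3$. Those with load $3$ form an exact cover.

Conversely, given an exact cover, advance all steps of the wires that lead to its triples. Place the other steps at their tails and the fillers at their own stacks. Every excess is then zero.

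Thus $\mathrm{OPT}\leqslant F_0$ if and only if an exact cover exists. All costs are polynomially bounded integer multiples of a fixed rational, which gives both assertions of the theorem. □

### Proof of Theorem 4

Consider a system of triples in which every element lies in one, two or three triples. An *allocation* sends each element to a triple containing it. A triple is *complete* if it receives three elements, and *defective* if it receives one or two. The next lemma uses the ring gadgets of Garey and Johnson (1979), and is in the spirit of the bounded-degree reduction of Kann (1991).

**Lemma 4.** *Under Gap-ETH there is $\zeta>0$ such that no algorithm running in time $2^{o(n)}$ distinguishes systems on $n$ elements that have an exact cover from those in which every allocation has at least $\zeta n$ defective triples.*

*Proof.* We may assume that each variable of the formula occurs a bounded number of times. The expander replacement of Papadimitriou and Yannakakis (1991) achieves this while preserving satisfiability and changing the size and the gap only by constant factors.

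For a variable with $d$ occurrences, create a ring of triples $\{i_j,i_{j+1},t_j\}$, with $j$ taken modulo $2d$. Its $j$-th occurrence is represented by the *tip* $t_{2j}$ if it is positive, and by $t_{2j-1}$ if it is negative. For each clause, create two elements $c,c'$ and a triple $\{c,c',t\}$ for the tip $t$ of each of its literals. Take three copies of this system, and add for each tip a triple made of its three copies. The number of elements is linear in the number of clauses.

Given a satisfying assignment, select in every copy the odd ring triples of true variables, the even ring triples of false variables, and the triple of one fixed true literal per clause. The added triples cover the remaining tips, so an exact cover exists.

Conversely, consider an allocation and its first copy. In a ring without defective triples, complete and empty triples alternate. Make the variable true if the odd ones are complete and false otherwise, and give the remaining variables arbitrary values. A clause without defective triples has a complete triple. The ring triple containing its tip is then not complete, so the literal is true unless that ring has a defective triple. Each defective triple thus accounts for boundedly many falsified clauses. □

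Take a system from Lemma 4, and let $X=\lceil\sqrt n\rceil$ or $X=1$. Put $\Lambda=C\lceil n/X\rceil$ for a large even constant $C$, so that $\Lambda\geqslant CX/2$. Use the Asian configuration with $Y=6\Lambda$. All stacks are full except the following.

- An element $e$ lying in $d$ triples gets a stack with $d-1$ free slots, in an even bay $y_e\leqslant\Lambda$.
- A triple $S$ gets a triple stack, in an even bay $y_S\geqslant5\Lambda$.
- Each incidence gets a filler stack with one free slot, in an odd bay.

For each incidence $(e,S)$, create a storage whose destination set consists of the stacks of $e$ and $S$. It is picked up at bay $(y_e+y_S)/2-\Lambda$. It is immediately followed by a storage with the same pick-up point, whose only destination is the filler stack of this incidence. Sending every incidence to its triple is feasible, so

$$F_0\leqslant\mathrm{OPT}=O(n\Lambda).$$

The stacks of $e$ and $S$ are both at least $\Lambda$ bays from the pick-up point, so gantry times dominate for large $C$. Choosing the triple rather than the element then adds exactly

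$$\tau=2\Lambda\left(1/v^{y,L}+1/v^{y,E}\right)$$

to the travel cost. Give the element and filler stacks the price $\hat\mu+\tau$. For large $C$ they are forced, and every available choice of every move has zero excess.

Given an exact cover, send the incidences of its triples to their triple stacks, and all other incidences to their element stacks. This placement costs $F_0$.

Conversely, consider any placement. Let $p$ be the number of unfilled slots in element stacks, and let $p'$ be the number of triple stacks with load $1$ or $2$. Every element sends at least one container to a triple, and $n+p$ such containers are sent in total. Keeping one per element gives an allocation with at most $p+p'$ defective triples. In the negative case of Lemma 4, the placement therefore costs at least

$$F_0+\eta(p+p')\geqslant F_0+\eta\zeta n.$$

A ratio $1+\varepsilon$ with a suitable $\varepsilon=\Theta(1/\Lambda)$ thus distinguishes the two cases. We have $1/\varepsilon^2=\Theta(n)$ for $X=\lceil\sqrt n\rceil$, and $1/\varepsilon=\Theta(n)$ for $X=1$. Either of the excluded schemes would run in time $2^{o(n)}$, contradicting Lemma 4. □

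### Proof of Proposition 1

Take an exact cover instance with $n=3m$ elements and $n$ triples. For each triple, create a full stack whose container at tier $Z-2$ must be retrieved. Give each of the resulting relocations a private empty stack as its only destination. For each element, create a storage whose destinations are the stacks of the triples containing it.

The arrival order consists of $m$ retrievals, then all the storages, then the remaining retrievals. Storages must keep their arrival rank, while retrievals may take any rank.

Exactly $m$ retrievals precede the storages, and any $m$ can be chosen. Only their stacks can receive the storages, and each has three free slots. Hence some sequence admits a placement if and only if $m$ triples cover all $3m$ elements. □
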